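# Matrix Completion from Flipped Bits at the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many quantized and corrupted observations are needed to complete a low-rank matrix when the quantizers may be designed. The matrix is $d\times d$, with Gaussian factors and rank $r\le d^{1/4}$. Its exact entries are drawn uniformly with replacement and quantized separately to $b$ bits each. Every bit is then flipped with an unknown, entry-dependent probability. An adversary who knows the matrix, but not the design, may choose these probabilities, provided they are bounded away from $1/2$ and average to at most $\bar\tau$ in each row and column. For every fixed $\delta>0$ we give non-adaptive periodic quantizers and a polynomial-time decoder that, with high probability, recover all entries to accuracy $\varepsilon\ge e^{-d}$ from
$$(1+\delta)\,\frac{2rd\log(1/\varepsilon)}{b\,\mathrm{cap}(\bar\tau)}+O(r^5d\log^9d)$$
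draws. Here $\mathrm{cap}$ is the capacity of the binary symmetric channel. When all flip probabilities equal a known constant, the second term improves to $O(rd\log^7d)$. A converse shows that the first term is optimal, including its constant, even for adaptive encoders that see the whole matrix. This determines the tradeoff between bit depth, sample size and flip rate at high precision, where the first term dominates.

## 1 Introduction

Matrix completion is the task of filling in a low-rank matrix from a few of its entries. The classical theory, from [9] to recent work such as [26], counts entries and treats each one as a real number. In practice an entry arrives as a few bits, and some of them are wrong. Davenport et al. [11] showed that one bit per entry permits consistent estimation when the bit is generated through a smooth link function. Shen, Awasthi and Li [22] added random sign flips, and bounded the error of maximum likelihood in terms of the mean flip probability.

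Their paper leaves three matters open. It calls for a precise tradeoff between bit depth and sample size. Its upper and lower bounds generally depend differently on the flip probability. It also treats bounded (Massart) noise, where each entry has its own unknown flip probability, only by experiment.

A fixed link limits what can be hoped for. The sample size must be polynomial in $1/\varepsilon$ [11, 18]. Under bounded noise the magnitudes are not even identifiable: a constant matrix with larger entries and more flips can produce the same distribution as one with smaller entries and fewer flips. However, one motivation in [22] is data quantized on purpose, to save memory or communication. There the quantizer is a design choice, and two questions arise: **(a)** what is the least number of observations over all quantizers; **(b)** can it be reached in polynomial time, without feedback, under bounded noise?

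Counting suggests a benchmark. A rank-$r$ matrix has about $2rd$ parameters, each worth $\log(1/\varepsilon)$ nats, and a noisy bit carries at most the channel capacity. An encoder that saw the whole matrix could factor it and apply an error-correcting code. Our quantizers each see one entry, at a position they did not choose.

**Contribution.** We prove that these restrictions cost nothing to leading order. For matrices with Gaussian factors and rank at most $d^{1/4}$, non-adaptive quantizers and a polynomial-time decoder meet the benchmark within a factor $1+\delta$, plus a term independent of $\varepsilon$ and $b$. This holds under bounded noise chosen with knowledge of the matrix but not of the design. In the leading term, bit depth and sample size enter only through their product, and the noise enters only through a bound on its row and column means.

The leading term dominates when $\log(1/\varepsilon)\gg b\log^7d$ for a constant flip probability, and when $\log(1/\varepsilon)\gg b\,r^4\log^9d$ in general. Our quantizers are not monotone, and we assume no noise before quantization. We make no claim about bounded noise with a fixed link.

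### 1.1 Related Work

Guarantees for quantized matrix completion are known for smooth links [11, 18, 22], several levels [3] and uniform dither [10]. They cover worst-case bounded matrices, and their sample sizes are polynomial in $1/\varepsilon$. Slawski and Li [23] study the choice of bit depth in compressed sensing.

Exponentially decaying error is known for Gaussian measurements. It can be obtained with adaptive thresholds, for sparse vectors [1] and low-rank matrices [14], with an unspecified constant in the exponent. Boufounos [7] introduced the periodic quantizer that we use, and proved exponential decay without feedback for consistent reconstruction. Using such quantizers at several scales appears in [6] and, for mean estimation, in [8]. Kamilov, Goyal and Rangan [16] decode non-monotone quantizers by approximate message passing (AMP). We know of no published scheme that reaches the Shannon limit from randomly sampled matrix entries.

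Several of our ideas come from coding theory. Spreading frequencies over scales plays the role of power allocation in sparse superposition codes [21]. Solving a small oversampled part first is the seeding idea of spatial coupling [19, 12]. Using hidden randomness against an adversarial channel goes back to [4]. Our AMP recursion has the form studied in [13]. Robustness of AMP to a different corruption, of a small principal submatrix, is studied in [15].

Two parts of the argument are specific to our problem. One is a rotation of seeds that makes seeding compatible with uniform sampling. The other is a symmetry argument showing that AMP tolerates flips that depend on its measurement matrix.

**Notation.** Logarithms are natural. We write $\|X\|$, $\|X\|_F$, $\|X\|_\infty$ and $\|X\|_{2,\infty}$ for the operator norm, Frobenius norm, largest absolute entry and largest row norm. The entrywise product is $\circ$. The pseudoinverse of the best rank-$r$ approximation of $X$ is $X_r^+$. We set $\mathrm{sq}(x)=\mathrm{sign}(\sin x)$ and
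$$\mathrm{cap}(\tau)=\log2+\tau\log\tau+(1-\tau)\log(1-\tau).$$
The letter $C$ denotes absolute constants. The letters $K$ and $c$ denote positive constants depending only on $\delta,\bar\tau,\tau_{\max}$. Unsubscripted constants may change from line to line.

## 2 Problem Setup

We draw $n$ positions of a $d\times d$ matrix $M$. A draw at $(i,j)$ returns $b$ bits, each of the form
$$y=f\cdot\mathrm{sq}(\theta+\omega M_{ij}).\tag{1}$$
Every bit has its own uniform phase $\theta\in[0,2\pi)$, frequency $\omega$ and flip $f\in\{\pm1\}$. A *design* is a randomized rule that assigns frequencies to a draw given its position. It is non-adaptive: it uses neither $M$ nor any observed bit. The decoder knows the positions, the randomness of the design and the bits $y$.

We make three assumptions.

- **(A1)** The positions are independent and uniform on $[d]\times[d]$.
- **(A2)** $M=UV^\top/\sqrt r$, where $U,V\in\mathbb R^{d\times r}$ have independent $N(0,1)$ entries.
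- **(A3)** Each bit from position $(i,j)$ is flipped independently with probability $\tau_{ij}\le\tau_{\max}<1/2$. Every row and column of $(\tau_{ij})$ has mean at most $\bar\tau$. The array $(\tau_{ij})$ is an arbitrary function of $M$, and does not depend on the positions or on the randomness of the design.

The design and the decoder know $r$, $\bar\tau$ and $\tau_{\max}$, but not the $\tau_{ij}$. Bounded noise is the case $\bar\tau=\tau_{\max}$. We call the noise *uniform* if $\tau_{ij}=\bar\tau=\tau_{\max}$ for all $i,j$. Giving each bit an independent random flip probability of known mean, in the spirit of [22], produces uniform noise.

Running time counts operations on real numbers, with the usual numerical subroutines.

## 3 Main Results

### 3.1 Upper Bound

**Theorem 1 (Upper Bound).** *Fix $\delta>0$ and $0\le\bar\tau\le\tau_{\max}<1/2$. There is a constant $K$ such that the following holds for all $d\ge K$, $r\le d^{1/4}$, $b\ge1$ and $e^{-d}\le\varepsilon\le1/2$. If*
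$$n\ \ge\ (1+\delta)\,\frac{2rd\log(1/\varepsilon)}{b\,\mathrm{cap}(\bar\tau)}+Kr^5d\log^9d,\tag{2}$$
*then there are a non-adaptive design and a decoder running in time $d^K$ such that, under (A1)–(A3),*
$$\Pr\big(\|\widehat M-M\|_\infty\le\varepsilon\big)\ge1-d^{-2}.$$
*For uniform noise, the last term of (2) may be replaced by $Krd\log^7d$.*

Some additive term is to be expected, since $M$ has $r(2d-r)$ degrees of freedom whatever the bit depth. As $\bar\tau\to1/2$ we have $\mathrm{cap}(\bar\tau)\sim(1-2\bar\tau)^2/2$. The leading term therefore grows as the inverse square of $1-2\bar\tau$, the order that appears in the lower bound of [22].

### 3.2 Lower Bound

The converse allows each transmitted bit to be any function of the whole matrix, of shared randomness independent of the matrix, and of the bits received so far.

**Theorem 2 (Lower Bound).** *Assume (A2), with $d\ge100$ and $r\le d/16$. Suppose that $nb$ bits are transmitted, each flipped independently with probability $\bar\tau$. If some estimator satisfies $\|\widehat M-M\|_F\le\varepsilon d$ with probability at least $1/2$, then*
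$$nb\,\mathrm{cap}(\bar\tau)+2\sqrt{nb}\ \ge\ r(2d-r)\log\frac1{7\varepsilon}-\log8.$$

Let $n^*$ be the least $n$ for which some design and decoder achieve entrywise error $\varepsilon$ with probability at least $1/2$ under every noise allowed by (A3). The two theorems give the following.

**Corollary 3.** *Assume (A1)–(A3), fix $\bar\tau,\tau_{\max}$, and let $d\to\infty$ with $r\le d^{1/4}$ and $b\,r^4\log^9d\ll\log(1/\varepsilon)\le d$. Then*
$$n^*=(1+o(1))\,\frac{2rd\log(1/\varepsilon)}{b\,\mathrm{cap}(\bar\tau)}.$$
*For uniform noise, $r^4\log^9d$ may be replaced by $\log^7d$. Neither feedback nor joint encoding of the entries changes the formula.*

**Table 1: Draws for root-mean-square error $\varepsilon$.** The first two rows omit constants and logarithms, and concern worst-case bounded matrices. The others assume (A2), and $n_0=2rd\log(1/\varepsilon)/(b\,\mathrm{cap}(\bar\tau))$.

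| Quantizer | Flips | Draws |
|---|---|---|
| Fixed link [18] | none | $rd/\varepsilon^2$ |
| Fixed link [22] | random | $\mathrm{poly}(1/(1-2\bar\tau))\,rd/\varepsilon^4$ |
| Periodic (Theorem 1) | uniform | $(1+\delta)n_0+O(rd\log^7d)$ |
| Periodic (Theorem 1) | (A3) | $(1+\delta)n_0+O(r^5d\log^9d)$ |
| Any (Theorem 2) | uniform | at least $(1-o(1))n_0$ as $\varepsilon,\,r/d\to0$ |

### 3.3 Proof Sketch

We combine two procedures. The first improves a whole block of $M$, but uses bits wastefully. The second works at capacity, but only on a vector whose measurement matrix is known. We use the first on a small block to learn the measurement matrices needed by the second.

Put $\rho=r+\log d$ and $\alpha=C_0\sqrt{\rho\log d/r}$, where $C_0$ is a large absolute constant. For a block size $k$ with $\rho\le k<d$, put
$$\sigma=k/\sqrt r,\qquad \ell=\sqrt{k/\rho}.$$
Call a rank-$r$ matrix $N$ *regular* if both its dimensions lie in $\{k,k+1\}$, its nonzero singular values lie in $[\sigma/4,4\sigma]$, and its two matrices of singular vectors have row norms at most $C_0/\ell$. Let $\mu=\rho^2r\log^2d$ in general, and $\mu=\rho\log^2d$ for uniform noise. In the lemmas, $d\ge K$ and $\delta\le1$.

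**Lemma 4 (Halving).** *Let $N$ be regular, with $k\ge r\rho$ in the uniform case. Suppose we are given $X$ with $\|X-N\|_\infty\le\Delta\le\alpha$. From $K\mu k$ fresh one-bit draws of $N$ at frequency $\pi/(4\Delta)$, one can compute in polynomial time a matrix $X'$ with $\|X'-N\|_\infty\le\Delta/2$, except with probability $d^{-8}$.*

For the second procedure, consider bits $y_j=f_j\,\mathrm{sq}(\theta_j+\omega_j\langle a_j,u\rangle)$ about a vector $u\in\mathbb R^r$, together with an initial estimate $\hat u$. Let $\mathcal F$ be a $\sigma$-field that determines $u$, $\hat u$ and the rows $a_j$. We assume the following.

1. The rows are independent $N(0,I_r)$ vectors. The vectors $u$ and $\hat u$ may depend on them.
2. Given $\mathcal F$, the flips are independent, each with probability at most $\tau_{\max}$.
3. The phases are uniform. Phases and frequencies are mutually independent, and independent of $\mathcal F$ and the flips.

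**Lemma 5 (Refinement at capacity).** *For all sufficiently small $\eta>0$ there is a constant $L_0$ with the following property. Let $L=L_0\lceil(\log d)/r\rceil$ and $\Delta>0$. There is a design using at most $(1+\delta)rL/\mathrm{cap}(\bar\tau)$ bits, with $\mathbb E|\omega_j|\le Ke^L/\Delta$, arranged in at most three batches of at least $\eta^{-3}\log d$ bits each. It has a decoder running in time $d^K$ for which the following implication fails with probability at most $d^{-8}$: if $\|\hat u-u\|\le\Delta$ and at most a fraction $\bar\tau+\eta$ of each batch is flipped, then the output is within $e^{-L}\Delta$ of $u$.*

Partition the rows, and separately the columns, at random into $G\asymp\mu/r$ groups. A *stage* selects a row group $R$ and a column group $S$, and solves the seed $N=M_{R,S}$ very accurately by Lemma 4. Every row of $M_{:,S}$ lies in the row space of $N$, so it can be refined by Lemma 5. The same holds for the columns of $M_{R,:}$. The cross identity
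$$M=M_{:,S}\,N^+M_{R,:}\tag{3}$$
then improves all of $M$.

A stage needs far more draws in its seed than in a typical block, which uniform sampling does not provide. We therefore let successive stages, which work at successive scales, cycle through all $G^2$ blocks. Over a cycle the demand is uniform, and the seeds take only a fraction $O(\delta)$ of it. Appendix A gives the full proof. Appendix B proves Theorem 2 by a change of measure.

## 4 Conclusion

For Gaussian low-rank matrices at high precision, separately quantized random entries are asymptotically as informative as an optimal code for the whole matrix. They can be decoded in polynomial time, even under bounded noise. The degree of the polynomial depends on $\delta$ and the noise bounds, and we have not tried to make the decoder practical. It remains open whether the additive term can be reduced to $O(rd\log d)$, and whether the limit can be reached for deterministic matrices of large rank.

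## Appendix A: Proof of Theorem 1

### A.1 Standard Facts

See [5] for concentration and [24] for matrix perturbation.

**(F1)** A $k\times r$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt r+x$, and $r$-th singular value at least $\sqrt k-\sqrt r-x$. Each bound fails with probability at most $e^{-x^2/2}$.

**(F2)** A standard Gaussian vector lies within distance $x$ of any given set of probability at least $1/2$, except with probability $e^{-x^2/2}$.

**(F3)** A vector of $m$ independent coordinates lies within Hamming distance $xm$ of any given set of probability at least $1/4$, except with probability $Ce^{-x^2m/C}$.

**(F4)** Let $\Gamma$ be a fresh standard Gaussian matrix, and let $H,H'$ be random matrices. There is a standard Gaussian $\Gamma'$, independent of $M$, the data and the decoder's earlier randomness, such that $H+s\Gamma=H'+s\Gamma'$ except with conditional probability $\|H-H'\|_F/s$. This is the maximal coupling of two Gaussians.

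**(F5)** For uniform $\theta$,
$$\mathbb E[\mathrm{sq}(\theta)\,\mathrm{sq}(\theta+x)]=\sum_{l\ge1\text{ odd}}\frac{8\cos lx}{\pi^2l^2}.$$
This equals $1-2|x|/\pi$ when $|x|\le\pi$. In particular, the two signs differ with probability at most $|x|/\pi$.

**(F6)** Let $N$ be regular and $\|B-N\|\le e'\le\sigma/100$. Let $p,q$ have norms at most $C\sigma/\ell$, and let $\hat p,\hat q$ be within $e''\le\sigma/\ell$ of them. Then
$$|\hat p^\top B_r^+\hat q-p^\top N^+q|\le C(e''/\ell+e'/\ell^2).$$
Indeed, $\|B_r^+\|\le C/\sigma$ and $\|B_r^+-N^+\|\le Ce'/\sigma^2$, and we replace one factor at a time.

Throughout, $\beta=1-2\tau_{\max}$.

### A.2 Proof of Lemma 4

Let $N$ be $k_1\times k_2$, with matrices of singular vectors $P,Q$. Put $W_{ij}=1-2\tau_{ij}\in[\beta,1]$. Given $Z$ with $\|Z-N\|_\infty\le2\Delta$ and a fresh batch of $m$ draws, define
$$D(Z)=\frac{2\Delta k_1k_2}{m}\sum_{\text{draws}}y\;\mathrm{sq}(\theta+\omega Z_{ij}+\pi/2)\,e_ie_j^\top .$$
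Since $\omega|Z_{ij}-N_{ij}|\le\pi/2$, (F5) gives $D(Z)=W\circ(N-Z)+E$ with $\mathbb EE=0$.

Put $\gamma=k\sqrt{(\log d)/m}$. For fixed matrices $F,H$ with at most $d$ columns, the matrix Bernstein inequality [25] gives, except with probability $d^{-12}$,
$$\|F^\top EH\|\le C\Delta\Big[\gamma\big(\|F\|\|H\|_F+\|F\|_F\|H\|\big)+\gamma^2\|F\|_{2,\infty}\|H\|_{2,\infty}\Big].\tag{4}$$
We use (4) at most $d^3$ times. Below, $K_1$ is a large constant, and $\kappa$ denotes quantities bounded by $C/(\beta^2\sqrt{K_1})$.

**General noise.** Take $m=\lceil K_1k\rho^2r\log d\rceil$, so that $\gamma\le\ell/\sqrt{K_1\rho r}$. Let "clip" be the entrywise projection onto $\{Z:\|Z-X\|_\infty\le\Delta\}$, a box that contains $N$.

By (4), $\|E\|\le\lambda:=C\Delta\gamma\sqrt k$. Let $\mathcal S_\lambda$ denote soft thresholding of singular values at $\lambda$. Starting from $X$, and using a fresh batch each time, iterate as in [20]:
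$$Z\leftarrow\mathrm{clip}\big(\mathcal S_\lambda(Z+D(Z))\big).$$
The map $\mathcal S_\lambda$ is nonexpansive in Frobenius norm. Also, $\mathcal S_\lambda(N+E)$ has rank at most $r$ and is within $2\lambda$ of $N$ in operator norm. Hence
$$\|Z_{\rm new}-N\|_F\le(1-\beta)\|Z-N\|_F+2\lambda\sqrt{2r}.$$
After $C\beta^{-1}\log d$ steps we obtain $B$ with $\|B-N\|_F\le\kappa\Delta\ell^2$. Note that $\Delta\ell^2\le C\sigma$, because $\alpha\le C_0\rho/\sqrt r$.

Take the top $r$ right singular vectors of $B$. As in [17], set to zero their rows of norm above $2C_0/\ell$, and call the result $\tilde Q$. This trimming does not increase the Frobenius distance to any rotation of $Q$. Wedin's theorem therefore gives $\|\tilde Q\tilde Q^\top-QQ^\top\|\le\kappa\Delta\ell^2/\sigma$. Also $\|\tilde Q\|\le1$.

Now iterate $Z\leftarrow\mathrm{clip}\big((Z+D(Z))\tilde Q\tilde Q^\top\big)$. Before clipping, the new error is
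$$\big((1-W)\circ(Z-N)\big)\tilde Q\tilde Q^\top+N(\tilde Q\tilde Q^\top-QQ^\top)+E\tilde Q\tilde Q^\top.$$
In each row, the first term has norm at most $1-\beta$ times the old error. The rows of $N$ have norm at most $C\sigma/\ell$, so the second term has row norms at most $\kappa\Delta\ell$. By (4), so does the third. After $C\beta^{-1}\log d$ steps, every row of $N$ is known to within $\kappa\Delta\ell$. Do the same for the columns.

Finally apply (F6) to $N_{ij}=N_{i,:}N^+N_{:,j}$. Every entry is recovered to within $\kappa\Delta\le\Delta/2$. We used $K\log d$ batches, as required.

**Uniform noise.** Take $m=\lceil K_1k\rho\log^2d\rceil$. Then $\gamma\le\ell/\sqrt{K_1\log d}$, and hence $\Delta\gamma\le C\sqrt{k/(K_1r)}$. Four batches give four independent copies $Z_a=N+E_a$, $0\le a\le3$, of $X+D(X)/\beta$. Each $E_a$ satisfies (4) with an extra factor $1/\beta$. In particular $\|E_a\|\le\kappa\sigma$.

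The projector $\Pi$ onto the top $r$ left singular vectors of $Z_3$ is within $1/20$ of $PP^\top$. By semidefinite programming, find $H\succeq0$ with diagonal entries at most $2C_0^2/\ell^2$ and $\|H-\Pi\|\le1/10$. The matrix $PP^\top$ is feasible. Let $\hat P$ hold the top $r$ eigenvectors of $H$. Their eigenvalues are at least $0.9$, so $\hat P\hat P^\top\preceq H/0.9$. It follows that
$$\|\hat P\|_{2,\infty}\le C/\ell,\qquad\sigma_{\min}(P^\top\hat P)^2\ge3/4.$$
Construct $\hat Q$ in the same way.

Put $T=\hat P^\top N\hat Q$ and $\hat T=\hat P^\top Z_0\hat Q$. Both have inverses of norm at most $C/\sigma$, and $N=N\hat QT^{-1}\hat P^\top N$. We output $X'=Z_1\hat Q\hat T^{-1}\hat P^\top Z_2$, for which
$$X'-N=E_1\hat Q\hat T^{-1}\hat P^\top Z_2+N\hat Q\hat T^{-1}\hat P^\top E_2+N\hat Q(\hat T^{-1}-T^{-1})\hat P^\top N.$$

By (4), $\|\hat P^\top E_2e_j\|\le\kappa\sqrt k\le\sigma/\ell$. So the vector $h=\hat Q\hat T^{-1}\hat P^\top Z_2e_j$ satisfies $\|h\|\le C/\ell$ and $\|h\|_\infty\le C/\ell^2$. It is independent of $E_1$, and (4) bounds each entry of the first term by $\kappa\Delta$. The second term is handled in the same way. Lastly,
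$$\|\hat T-T\|\le\kappa\Delta\ell\sqrt r\le\kappa\Delta\ell^2,$$
because $k\ge r\rho$. The entries of the third term are therefore at most $C\|\hat T-T\|/\ell^2\le\kappa\Delta$. ∎

### A.3 Proof of Lemma 5

Rescale so that $\Delta=1$. Define the *true phases* $\varphi_j=\theta_j+\omega_j\langle a_j,u\rangle$ modulo $2\pi$. They are uniform and independent of $\mathcal F$, the flips and the frequencies. Moreover, $y_j=f_j\,\mathrm{sq}(\varphi_j)$, and at a candidate $u+x$ the decoder can evaluate $\varphi_j+\omega_j\langle a_j,x\rangle$. We describe all computations in terms of the error $x$.

We choose $\eta$ first, then $L_0$, and last a constant $K_2$ that separates small ranks from large ones.

**Step 1: selecting from a list.** Suppose a list $\mathcal L$ contains a candidate with error at most $s$. Take a batch of $m\ge K_\eta\rho$ bits, with frequencies distributed as $N(0,\eta^2/s^2)$. The list may depend on anything except the phases and frequencies of this batch. Select the candidate whose predicted bits disagree least with $y$. We claim that its error is at most $2s/\eta^3$, except with probability
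$$2d^{-10}+|\mathcal L|e^{-mc_\eta},\qquad\text{where }c_\eta\to\mathrm{cap}(\bar\tau)\text{ as }\eta\to0.\tag{5}$$

Except with probability $d^{-10}$, two properties hold. The matrix of rows has norm at most $3\sqrt m$, by (F1). For every unit vector $x$, at most $\eta m$ rows have $|\langle a_j,x\rangle|\le\eta/2$, by uniform convergence over slabs, which have VC dimension $O(r)$. Condition on the rows, the flips and the list.

By (F5), the good candidate differs from the unflipped bits on an expected fraction at most $\eta$. By Hoeffding's inequality, it disagrees with $y$ on a fraction at most $\bar\tau+3\eta$, except with probability $d^{-10}$.

Now let $\|x\|>2s/\eta^3$. For at least $(1-\eta)m$ rows, $\omega_j\langle a_j,x\rangle$ is Gaussian with standard deviation at least $1/\eta$. By the series in (F5), each such row gives a disagreement with probability at least $1/2-\eta$, whatever its flip. Chernoff's bound and a union bound give (5), with
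$$c_\eta=(1-\eta)\,\mathrm{KL}\Big(\frac{\bar\tau+3\eta}{1-\eta}\,\Big\|\,\frac12-\eta\Big).$$

**Step 2: the case $r\le K_2\log d$.** Put $s=\eta^3e^{-L}/2$. List the points of a cubic grid of spacing $2s/\sqrt r$ that lie within $1+s$ of $\hat u$. One of them is within $s$ of $u$. By volume there are at most $(7/s)^r\le d^K$ of them.

Use one batch of $m=\lfloor(1+\delta)rL/\mathrm{cap}(\bar\tau)\rfloor$ bits. For small $\eta$ we have $mc_\eta\ge(1+\delta/2)rL$. Since $rL\ge L_0\max(r,\log d)$, the bound (5) is at most $d^{-8}$ when $L_0$ is large.

From now on $r>K_2\log d$, so $L=L_0$.

**Step 3: forgetting the initial estimate.** The initial error may be correlated with the flips. We replace it by an error that does not depend on $\hat u$. Use $m_0=K_3r$ bits at a small constant frequency $c_0$, with row matrix $A_0$. In the variable $z=c_0x$, put
$$\Phi(z)=\frac1{m_0}\sum_jy_j\sin(\varphi_j+\langle a_j,z\rangle).$$
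We claim that, except with probability $Ke^{-cr}$,
$$-\nabla^2\Phi(z)\succeq\frac\beta4I\ \text{ for }\|z\|\le3c_0,\qquad\|\nabla\Phi(0)\|\le\frac{\beta c_0}8.\tag{6}$$

Choose $\gamma_0$ small in terms of $\beta$, put $c_0=\beta\sqrt{\gamma_0}/900$, and take $K_3$ large. By (F1) and a union bound, we may assume that $0.9\,m_0I\preceq A_0^\top A_0\preceq9m_0I$, and that every set of at most $\gamma_0m_0$ rows has squared operator norm at most $\beta m_0/100$.

We have $-\nabla^2\Phi(0)=m_0^{-1}\sum_jf_j|\sin\varphi_j|\,a_ja_j^\top$. Given $\mathcal F$, the coefficients are independent, lie in $[-1,1]$, and have means at least $2\beta/\pi$. Fix a unit vector $v$. At most $\gamma_0m_0$ rows have $\langle a_j,v\rangle^2>9/\gamma_0$, and they contribute at most $\beta/50$ to the centered quadratic form. By Hoeffding's inequality the other rows contribute at most $\beta/50$, except with probability $2e^{-cm_0}$, where $c$ does not depend on $K_3$. A $1/4$-net with $9^r$ points now gives $-\nabla^2\Phi(0)\succeq0.49\beta I$.

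If $\|z\|\le3c_0$, at most $\gamma_0m_0$ rows have $|\langle a_j,z\rangle|>\beta/100$. So the Hessian at $z$ differs from that at $0$ by at most $0.11\beta$. The gradient at $0$ is a sum with independent, bounded, mean-zero coefficients, and the same net bounds it. This proves (6).

Under (6), $\Phi$ has a unique stationary point in the ball, at an error $x^*$ with $\|x^*\|\le1/2$. The decoder finds it by concave maximization within distance $2$ of $\hat u$. It depends only on $A_0$ and on this batch's flips and true phases. Two further properties hold.

- Negating the true phases replaces $\Phi(z)$ by $\Phi(-z)$. This preserves (6) and negates $x^*$.
- Changing $h$ true phases changes the gradient by at most $6\sqrt{h/m_0}$. If (6) holds before and after, $x^*$ moves by at most $K\sqrt{h/r}$.

Draw $\xi$ uniformly from $\{\pm r^{-1/2}\}^r$. Let $x^0=x^*+t^*\xi$, where $t^*\in[1/2,3/2]$ is chosen so that $\|x^0\|=1$. Then $x^0$ is an odd Lipschitz function of $(x^*,\xi)$. The decoder will guess $t^*$.

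**Step 4: message passing for a fixed flip pattern.** Put $\tau=\bar\tau+\eta$. For $s>0$ and $Z\sim N(0,1)$, let
$$p_s(y\mid\psi)=\tfrac12\big(1+(1-2\tau)\,y\,\mathbb E\,\mathrm{sq}(\psi+\sqrt sZ)\big).$$
If $\varphi$ is uniform and $y$ is $\mathrm{sq}(\varphi)$ flipped with probability $\tau$, this is the law of $y$ given $\psi=\varphi+\sqrt sZ$ modulo $2\pi$. Under this joint law, define
$$I(s)=\mathbb E(\partial_\psi\log p_s)^2=-\mathbb E\,\partial_\psi^2\log p_s.$$

Since $\partial_sp_s=\frac12\partial_\psi^2p_s$, integration by parts shows that the conditional entropy of $y$ given $\psi$ has derivative $I(s)/2$. This is de Bruijn's identity. That entropy increases from $\log2-\mathrm{cap}(\tau)$ to $\log2$. Hence
$$\int_0^\infty I(s)\,ds=2\,\mathrm{cap}(\tau).\tag{7}$$
Choose $a$ so that $[e^{-2a},e^{2a}]$ carries a fraction at least $1-\eta$ of this integral.

Put $L'=L+\log(10/\eta^3)$ and $\nu=(1+3\eta)(L'+2a)/\mathrm{cap}(\tau)$. The main batch has $m=\lceil\nu r\rceil\ge m_0$ bits, with $\log\omega_j$ uniform on $[-a,L'+a]$. Let $J(v)=\mathbb E[\omega^2I(\omega^2v)]$. For $e^{-2L'}\le v\le1$, the substitution $s=\omega^2v$ gives
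$$vJ(v)=\frac1{2(L'+2a)}\int_{ve^{-2a}}^{ve^{2L'+2a}}I(s)\,ds\ \ge\ \frac{(1-\eta)\,\mathrm{cap}(\tau)}{L'+2a}\ \ge\ \frac{1+\eta}\nu.$$
Define $v_0=1$ and $v_{t+1}=1/(\nu J(v_t))$. This sequence shrinks by a factor at least $1+\eta$ per step until $v_T\le e^{-2L'}$, for a constant $T$.

Suppose that a fraction $\tau'\le\tau$ of the main batch is flipped. The decoder guesses $\tau'$ and flips each bit again with probability $(\tau-\tau')/(1-2\tau')$. The average flip probability is then exactly $\tau$. For $w=(\varphi,\omega,y)$, put
$$g_t(z,w)=\omega\,(\partial_\psi\log p_{\omega^2v_t})(y\mid\varphi+\omega z).$$
For $t\le T$, these functions and their first two derivatives in $z$ are bounded. Let $A$ be the row matrix divided by $\sqrt m$. With $h^{-1}=0$, iterate
$$h^t_j=\frac1{\sqrt m}\,g_t\Big(\sqrt m\,(Ax^t-v_th^{t-1})_j,\ w_j\Big),\qquad x^{t+1}=x^t+\frac{A^\top h^t}{J(v_t)}.\tag{8}$$

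We use the following special case of [2, Theorem 1 and Corollary 2].

> **State evolution.** Let $r\to\infty$ with $m/r\to\nu$. Let $A$ have independent $N(0,1/m)$ entries, and let $x^0$ be a fixed unit vector. Let the $w_j$ be independent of each other and of $A$, with laws averaging to the law of $w$. Suppose that $g_t$ and its first two derivatives in $z$ are bounded, and that
> $$\mathbb E\,g_t(\sqrt{v_t}Z,w)^2=-\mathbb E\,\partial_zg_t(\sqrt{v_t}Z,w)=J(v_t)>0,$$
> with $v_t$ as above. Then the iterates (8) satisfy $\|x^t\|^2\to v_t$ in probability.

In the notation of [2], take $u^0=\sqrt m\,x^0$, $e_0=\mathrm{id}$ and $e_t(u)=u/J(v_{t-1})$, and condition on the $w_j$. The limits required there exist by the law of large numbers.

The displayed identities hold here by the definition of $I$. Thus, when $A$ is independent of the flips and of $x^0$,
$$\Pr(\|x^T\|>2e^{-L'})\to0.\tag{9}$$
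The convergence is uniform in $x^0$ by rotation invariance. It is uniform in the flip pattern because it holds along every sequence of patterns.

**Step 5: all flip patterns at once.** Fix $A_0$ with $\|A_0\|\le3\sqrt{m_0}$, and fix the flip patterns of both batches, with $\tau'\le\tau$. Let $\zeta$ collect the true phases, the frequencies, the extra flips and $\xi$. It has $\Theta(r)$ independent coordinates. Let $\mathcal Z$ be the set of $\zeta$ for which (6) holds, and suppose $\Pr(\mathcal Z)\ge1/2$.

For any $A$ with $\|A\|\le3$, induction on (8) gives three properties on $\mathcal Z$, for $t\le T$.

- The vectors $x^t,h^t$ have norms at most $K$.
- They move by at most $K\sqrt{q/r}$ when $q$ coordinates of $\zeta$ change.
- They change sign when $\xi$ and all true phases are negated, because $p_s(-y\mid-\psi)=p_s(y\mid\psi)$.

For any fixed unit vector $v$, the set $\{\zeta\in\mathcal Z:\langle v,x^t\rangle\le0\}$ therefore has probability at least $1/4$. By (F3), for every constant $\kappa>0$,
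$$\Pr\big(\zeta\in\mathcal Z,\ |\langle v,x^t\rangle|>\kappa\big)\le Ke^{-cr}.\tag{10}$$
The same holds for $h^t$.

Let $\mathcal A$ be the set of matrices of norm at most $3$ for which $\Pr(\zeta\in\mathcal Z,\ \|x^T\|\le2e^{-L'})\ge1/4$. By (9), (F1) and Markov's inequality, $\mathcal A$ has probability at least $1/2$ for large $r$. By (F2), a matrix with independent $N(0,1/m)$ entries lies within Frobenius distance $2$ of $\mathcal A$, except with probability $e^{-2m}$.

There are at most $4^m$ pairs of patterns, and $A$ is independent of $A_0$. So, except with probability $2e^{-m/2}$, we have $\|A\|\le3$, and for *every* pair of patterns as above,
$$A=A^\circ+\Xi,\qquad A^\circ\in\mathcal A,\quad\|\Xi\|_F\le2.$$
In particular this holds for the actual patterns, however they depend on $A$. The decomposition does not depend on $\zeta$.

Let $x^t,h^t$ now denote the iterates for $A^\circ$. By (F3), $\|x^T\|\le3e^{-L'}$ on $\mathcal Z$, except with probability $Ke^{-cr}$. By induction on (8), replacing $A^\circ$ by $A$ moves $x^T$ by at most
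$$K\max_{t\le T}\big(\|\Xi x^t\|+\|\Xi^\top h^t\|\big).\tag{11}$$
At most $4/\kappa^2$ singular values of $\Xi$ exceed $\kappa$. Apply (10) to their singular vectors. On $\mathcal Z$, except with probability $Ke^{-cr}$, we get $\|\Xi x^t\|\le\kappa\|x^t\|+2\kappa$, and similarly for $\Xi^\top h^t$. For a small constant $\kappa$, (11) is then at most $e^{-L'}$. The actual iteration thus ends with error at most $4e^{-L'}$.

By Step 3 and Markov's inequality, the requirements $\zeta\in\mathcal Z$ and $\Pr(\mathcal Z)\ge1/2$ fail with probability at most $Ke^{-cr}$.

**Step 6: removing the guesses.** The decoder tries all $O(r)$ values of $\tau'$, and a fine constant-size grid of values of $t^*$. Since (8) is Lipschitz in $x^0$, some candidate has error at most $5e^{-L'}$. Step 1, with a third batch of $K_\eta\rho\le2K_\eta r$ bits, selects a candidate with error at most $10e^{-L'}/\eta^3=e^{-L}$.

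The constants $a$, $K_3$ and $K_\eta$ do not depend on $L_0$. For small $\eta$ and large $L_0$, the three batches therefore contain at most $(1+\delta)rL/\mathrm{cap}(\bar\tau)$ bits. For large $K_2$ they have the required minimum size, and the failure probability $2d^{-10}+Kre^{-cr}$ is at most $d^{-8}$. ∎

### A.4 One Stage

Let $G=\lceil K_4\mu/r\rceil$, with $K_4$ chosen in A.5, and let $k=\lfloor d/G\rfloor$. Partition the rows, and the columns, uniformly at random into $G$ groups of size $k$ or $k+1$. Since $r\le d^{1/4}$, we have $\rho\log d=o(k)$. In the uniform case we also have $k\ge r\rho$.

Except with probability $d^{-3}$, the following hold: all rows of $U,V$ have norm at most $C\sqrt\rho$; all $U_R,V_S$ have singular values in $[\sqrt k/2,2\sqrt k]$; and $\|M\|_\infty\le\alpha$. Call this event $\mathcal E$. On $\mathcal E$, every block is regular and (3) holds. Moreover, the rows of $M_{:,S}$ and the columns of $M_{R,:}$ have norm at most $C\sigma/\ell$.

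Fix $\eta\le\delta$ small enough for Lemma 5. Let $H$ be the least integer with $HL\ge(2+2/\delta)\log d$. Put
$$\Lambda=e^{HL},\qquad m_*=(1+\delta)\,r\log\Lambda/\mathrm{cap}(\bar\tau).$$
Then $\log\Lambda\le K\log d$ and $m_*=o(k)$. A *Poisson sample of intensity $\lambda$* on a set of positions draws each of them an independent Poisson$(\lambda)$ number of times.

**Lemma 6.** *Fix a block $(R,S)$ and $\Delta\le\alpha$. A stage uses one fresh bit from each draw of three Poisson samples, with intensities*

- *at most $K\mu(\log d)/k$ on $R\times S$,*
- *at most $(1+\delta)m_*/k$ on $[d]\times S$, and*
- *at most $(1+\delta)m_*/k$ on $R\times[d]$.*

*Its input $X$ may depend on the positions. Except with probability $d^{-4}$, if $\mathcal E$ holds and $\|X-M\|_\infty\le\Delta$, then its output satisfies $\|X'-M\|_\infty\le d^2\Delta/\Lambda$.*

*Proof.* Put $N=M_{R,S}$ and $s=\Delta/(\Lambda d^9)$.

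**The seed.** If $d^7\Delta\ge\alpha$, start from the zero matrix, with radius $\alpha$. Otherwise start from $X_{R,S}+d^6\Delta\Gamma$, where $\Gamma$ is a fresh Gaussian matrix. By (F4), this equals $N+d^6\Delta\Gamma'$ except with probability $d^{-5}$. The latter matrix is independent of the positions, and has entrywise error at most $d^7\Delta$ except with probability $e^{-d}$.

Apply Lemma 4 repeatedly, $K\log d$ times, to obtain $B$ with $\|B-N\|_F\le sd^{-6}$. Each batch is supplied by a Poisson sample of twice the required mean size.

**A Gaussian measurement matrix.** Let $\hat Q$ hold the top $r$ right singular vectors of $B$. Let $Q$ be the nearest orthonormal basis of $\mathcal V=\mathrm{range}(V_S)$. When the seed succeeds, Wedin's theorem gives $\|\hat Q-Q\|_F\le sd^{-6}$.

The decoder draws a Haar orthogonal $r\times r$ matrix $O$ and standard Gaussian $|S|\times r$ matrices $\Gamma_1,\Gamma_2$. It sets $T=O(\Gamma_1^\top\Gamma_1)^{1/2}$ and forms $\sqrt{1-s^2}\,\hat QT+s\Gamma_2$. By (F1) and (F4), except with probability $d^{-5}$ this matrix equals
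$$A=\sqrt{1-s^2}\,QT+s\Gamma_2'.$$

Given $M$, the data and all earlier randomness, $QO$ is a uniform orthonormal basis of $\mathcal V$. Given the partition and the positions, $\mathcal V$ is a uniformly random subspace. By the polar decomposition of a Gaussian matrix, $QT$, and hence $A$, is exactly standard Gaussian given the partition and the positions.

For each $i$, write $M_{i,S}^\top=\sqrt{1-s^2}\,QTu$. By (F1), except with probability $e^{-ck}$ we have, for all $i$,
$$\|u\|\le5\alpha,\qquad\|M_{i,S}^\top-Au\|\le sd,\qquad\|A^+X_{i,S}^\top-u\|\le3\Delta.$$

**The rows.** For each $i$, apply Lemma 5 $H$ times, starting from $A^+X_{i,S}^\top$ with radius $3\Delta$. We check its hypotheses.

A batch of $m$ bits is assigned intensity $(1+\delta)m/|S|$ on $\{i\}\times S$. From the columns it hits, keep $m$ at random among those not yet used for this row in this stage. Since $m_*=o(k)$ and $m\ge\eta^{-3}\log d$, enough are available except with probability $d^{-9}$. For the analysis, complete any short batch with random unused columns and hypothetical bits.

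The selection is independent of $A$, so the selected rows of $A$ are independent Gaussians. By symmetry, each batch is also a uniform $m$-subset of $[d]$, independent of $M$. By (A3) and Hoeffding's inequality, its flipped fraction exceeds $\bar\tau+\eta$ with probability at most $d^{-9}$.

The observed bits use $M_{ij}$ where Lemma 5 uses $(Au)_j$. There are at most $d^2$ such bits, and $\mathbb E|\omega|\le K\Lambda/\Delta$. By (F5), the probability that this changes any bit is at most $d^2\cdot(K\Lambda/\Delta)\cdot sd\le d^{-5}$. The remaining hypotheses hold with $\mathcal F$ generated by $M$, the partition, the positions, $A$, and all earlier observations and decoder randomness.

We thus obtain $\hat u$ with $\|\hat u-u\|\le3\Delta/\Lambda$. Hence $A\hat u$ is within $d\Delta/\Lambda$ of $M_{i,S}^\top$. The columns of $M_{R,:}$ are treated in the same way.

Now (3) and (F6) give the claimed accuracy. There are $2dH$ calls to Lemma 5, so all failure probabilities sum to at most $d^{-4}$. ∎

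### A.5 The Schedule

Start with $X=0$ and $\Delta=\alpha$. Each stage reduces $\log\Delta$ by $\log\Lambda-2\log d\ge(\log\Lambda)/(1+\delta)$. The number $F$ of stages needed therefore satisfies
$$F\le1+(1+\delta)\frac{\log(\alpha/\varepsilon)}{\log\Lambda}\le d.$$
The radii are deterministic, so all frequencies can be assigned in advance.

Let the stages cycle through the $G^2$ blocks. The $b$ bits of a draw serve $b$ different stages with the same block. This is allowed because the input in Lemma 6 may depend on the positions. Each block thus needs $q=\lceil F/(bG^2)\rceil$ independent copies of the three samples.

A position lies in the seed of one block, in the row sample of $G$ blocks, and in the column sample of $G$ blocks. Its total intensity is at most
$$q\,\frac{2G(1+\delta)m_*+K\mu\log d}k\ \le\ (1+2\delta)\frac{2qGm_*}k=:\lambda.$$
The inequality holds for large $K_4$, because $m_*\ge r\log d$ and the constant $K$ here does not depend on $G$.

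Take one Poisson sample of intensity $\lambda$ on $[d]\times[d]$. Assign each draw to a batch with probability equal to that batch's intensity at its position, divided by $\lambda$. This produces all the required samples, independently, and is a non-adaptive design.

Since $d/k\le(1+\delta)G$, the expected number of draws is
$$\lambda d^2\le(1+C\delta)\,2dm_*\Big(\frac Fb+G^2\Big)\le(1+C\delta)\frac{2rd\log(1/\varepsilon)}{b\,\mathrm{cap}(\bar\tau)}+K\,\frac{\mu^2}r\,d\log d.$$
As $\rho\le2r\log d$, the last term is at most $Kr^5d\log^9d$ in general, and at most $Krd\log^7d$ for uniform noise.

If $n\ge(1+\delta)\lambda d^2$, the Poisson sample can be taken from the first of the $n$ draws in (A1), except with probability $e^{-cd}$. The total failure probability is at most $d^{-3}+Fd^{-4}+e^{-cd}\le d^{-2}$, and every stage takes time $d^K$. Replacing $\delta$ by $\delta/C$ proves Theorem 1. ∎

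## Appendix B: Proof of Theorem 2

Let $\mathcal G$ be the event that $\sigma_{\min}(U)$ and $\sigma_{\min}(V)$ are at least $\sqrt d/2$. By (F1), $\Pr(\mathcal G^c)\le2e^{-d/32}\le1/8$. We first show that, for every fixed matrix $X$,
$$\Pr\big(\mathcal G,\ \|M-X\|_F\le\varepsilon d\big)\le(7\varepsilon)^{r(2d-r)}.\tag{12}$$
We use the volume bound that a ball of radius $s\sqrt D$ in $\mathbb R^D$ has standard Gaussian measure at most $(s\sqrt e)^D$.

Let $\Pi$ project onto the top $r$ right singular vectors of $X$. On the event in (12), the Eckart–Young theorem gives $\|M(I-\Pi)\|_F\le2\varepsilon d$. Hence $\|(I-\Pi)V\|_F\le4\varepsilon\sqrt{rd}$. This is a condition on $r(d-r)$ standard Gaussian coordinates of $V$, and has probability at most $(7\varepsilon)^{r(d-r)}$. Given $V$, the event also confines $U$ to a ball of radius $2\varepsilon\sqrt{rd}$, which has probability at most $(7\varepsilon)^{rd}$. This proves (12).

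Condition on all randomness of the encoder and the estimator, and let $Y\in\{\pm1\}^{nb}$ be the received bits. Given $M$, the received word and the flip pattern determine each other, even with feedback. Therefore
$$\imath=\log\big(2^{nb}\Pr(Y\mid M)\big)$$
is a sum of $nb$ independent terms. Each has mean $\mathrm{cap}(\bar\tau)$ and variance $\bar\tau(1-\bar\tau)\log^2\frac{1-\bar\tau}{\bar\tau}\le1$, read as $0$ when $\bar\tau=0$.

Put $z=nb\,\mathrm{cap}(\bar\tau)+2\sqrt{nb}$. Chebyshev's inequality gives $\Pr(\imath>z)\le1/4$. Removing this event and $\mathcal G^c$ from the success event leaves
$$\frac18\le\sum_y2^{-nb}e^{z}\,\Pr\big(\mathcal G,\ \|M-\widehat M(y)\|_F\le\varepsilon d\big)\le e^{z}(7\varepsilon)^{r(2d-r)}.$$
Taking logarithms proves the theorem. ∎
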